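# Second Order Efficiency Bounds for Singly and Doubly Censored Current Status Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly censored current status data with a uniform initiating time form a submodel of the current status model. Smooth functionals have the same information bound $\sigma^2$ in both models. Van der Laan and Jewell (2001) suggested that the submodel nevertheless pays off at second order, and recommended its NPMLE on that ground.

For a linear functional of a binary regression function $F$ with known design distribution, we prove that the minimax value of $n\,\mathrm{MSE}-\sigma^2$ is asymptotically equal, constant included, to the minimax weighted $L^2$-risk for estimating $F$ itself. This holds for convex classes that are bounded away from 0 and 1, leave room for the least favourable submodel, and have a common $L^2$ and $L^3$ rate between $n^{-1/2}$ and $n^{-1/4}$. We apply it to uniform neighbourhoods of a distribution with a smooth positive density, when the monitoring density is smooth and positive on a compact interval and the functional has a smooth weight supported in its interior. The second order bound has order $n^{-2/3}$ in the current status model and $n^{-4/5}$ in the submodel, and both orders can be attained without knowing the monitoring density. The submodel NPMLE, however, has an explicit bias of order $n^{-4/5}$. Unless its coefficient vanishes, the NPMLE has local maximal excess risk of order at least $n^{-3/5}$, which is worse than the bound for the larger model.

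Key words: current status data, deficiency, double censoring, nonparametric maximum likelihood estimator, second order minimax risk

## 1 Introduction

The time $T$ from an initiating event to a subsequent event, such as transmission of an infection between partners, is often studied through a single examination of each subject. In the model of Jewell, Malani and Vittinghoff (1994) the initiating time is unobserved and uniform on an observed interval $[A,B]$. The duration $T$, with distribution $G$, is independent of the initiating time and of $(A,B)$. One records the indicator $\Delta$ that the second event has occurred by time $B$. With $C=B-A$ the data reduce to $n$ independent copies of $Y=(C,\Delta)$, where

$$P(\Delta=1\mid C=x)=F_G(x)\equiv\frac1x\int_0^xG(t)\,dt. \tag{1}$$

Replacing $F_G$ by an arbitrary distribution function $F$ gives the ordinary current status model (Groeneboom and Wellner, 1992).

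Let $H$ be the distribution of $C$, with density $h$. We write $H\phi=\int\phi\,dH$, and similarly for the empirical distributions $H_n$ of $C$ and $P_n$ of $Y$. We consider the parameter

$$\mu(F)=\int r(x)F(x)\,dx=H(wF),\qquad w=r/h,$$

which under (1) is a linear functional of $G$. In both models its efficient influence curve is $w(C)\{\Delta-F(C)\}$, with variance $\sigma^2(F)=H\{w^2F(1-F)\}$ (van der Laan, Bickel and Jewell, 1997). First order theory therefore assigns no value to the structure (1).

Van der Laan and Jewell (2001) described two gains from that structure. The nonparametric maximum likelihood estimator (NPMLE) of $F$ has squared $L^2$-error $O_P(n^{-4/5})$ instead of $O_P(n^{-2/3})$. Also, the second order term in their efficiency proof for $\mu$ is $O_P(n^{-4/5})$, against $O_P(n^{-2/3})$ in Huang and Wellner (1995). They took this as an indication of better second order efficiency and advised using the submodel NPMLE. A comparison of upper bounds for two estimators leaves two questions open. Does the submodel contain more second order information? If so, does its NPMLE extract it?

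To make these questions precise, define the *regret* of an estimator, and the minimax regret over a class $\mathcal F$, by

$$\mathcal E_n(\hat\mu,F)=nE_F\{\hat\mu-\mu(F)\}^2-\sigma^2(F),\qquad \mathcal E_n(\mathcal F)=\inf_{\hat\mu}\sup_{F\in\mathcal F}\mathcal E_n(\hat\mu,F).$$

An estimator with regret $\mathcal E$ wastes about $n\mathcal E/\sigma^2$ observations, which is its deficiency in the sense of Hodges and Lehmann (1970). Define also

$$\mathcal R_n(\mathcal F)=\inf_{\hat F}\sup_{F\in\mathcal F}E_F\,H\{w^2(\hat F-F)^2\}.$$

In both infima $H$ is treated as known, so lower bounds remain valid when it is not. Our main result is that, under conditions (C1)–(C3) below,

$$\mathcal E_n(\mathcal F)=\{1+o(1)\}\,\mathcal R_n(\mathcal F). \tag{2}$$

At the level of minimax risks, the two gains above are thus the same quantity.

Under the regularity condition (A) of section 3 we obtain the following answers. The smallest possible worst-case deficiency has order $n^{1/3}$ in the current status model and $n^{1/5}$ in the submodel, so the structure does carry second order information. The submodel NPMLE has deficiency of order at least $n^{2/5}$, unless an explicit coefficient vanishes. Since $2/5>1/3$, it is then beaten at second order by a corrected estimator that makes no use of (1).

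Second order minimax theory goes back to Levit (1980). Sharp infinite-dimensional results were obtained by Golubev and Levit (1996) for distribution functions, by Golubev and Härdle (2000) for partial linear models, and by Dalalyan, Golubev and Tsybakov (2006) for a shift parameter. The last two papers already tie the second order term to a nonparametric problem. They work with Gaussian noise and ellipsoids, where least favourable priors can be written down. No such priors are available for shape restricted classes, and we instead compare the two problems prior by prior. Mou, Wainwright and Bartlett (2022) found the weighted $L^2$-error in upper bounds for two-stage estimators of linear functionals. Their lower bounds hold up to constant factors and so do not resolve a term of smaller order than $\sigma^2$. To our knowledge (2) is new.

In section 2 we prove (2) for a general covariate space, and in section 3 we apply it to the two current status models. Section 4 gives estimators that attain the optimal orders when $H$ is unknown. In section 5 we compute the second order bias of the NPMLE. Section 6 discusses what remains open.

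Throughout, $c$ denotes a finite positive constant that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(H)$.

## 2 A second order efficiency bound

In this section $C$ takes values in any measurable space, $H$ is known, $w$ is bounded, and $\mu(F)=H(wF)$, where $F(x)=P(\Delta=1\mid C=x)$. The least favourable submodel through $F$ is the logistic tilt

$$\operatorname{logit}F^\theta=\operatorname{logit}F+\theta w .$$

We write $\mathcal R_n=\mathcal R_n(\mathcal F)$ and assume the following.

**(C1)** $\mathcal F$ is convex, and for some $\eta>0$ all its members take values in $[\eta,1-\eta]$.

**(C2)** There is an $F_0\in\mathcal F$ such that, for each $\rho\in(0,1)$, some $\tau>0$ satisfies $\{(1-\rho)F+\rho F_0\}^\theta\in\mathcal F$ for all $F\in\mathcal F$ and $|\theta|\le\tau$.

**(C3)** For some $\alpha\in(1/2,1)$ we have $\mathcal R_n\ge n^{-\alpha+o(1)}$. Moreover, there are $[0,1]$-valued estimators $\tilde F_n$ and numbers $d_n=n^{-\alpha/2+o(1)}$ such that $\sup_{\mathcal F}P_F(\|\tilde F_n-F\|_3>d_n)=O(n^{-3})$.

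**Theorem 2.1** *Under (C1)–(C3), $\mathcal E_n(\mathcal F)/\mathcal R_n(\mathcal F)\to1$.*

### 2.1 Reduction to a prediction problem

Put $U_n(F)=P_n\{w(\Delta-F)\}$ and $f=wF-\mu(F)$. The remainder of an estimator $\hat\mu$ is

$$Z(F)=\hat\mu-\mu(F)-U_n(F)=\{\hat\mu-P_n(w\Delta)\}+\frac1n\sum_{i=1}^nf(C_i). \tag{3}$$

The term in braces is a statistic, so a small remainder requires a good prediction of $\sum_if(C_i)$. The next lemma is the van Trees argument (Gill and Levit, 1995) with the remainder retained. Let $\lambda_\tau(\theta)=\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$.

**Lemma 2.1** *For bounded $\hat\mu$ and $\rho\in(0,1)$,*

$$\int\mathcal E_n(\hat\mu,F^\theta)\lambda_\tau\,d\theta\ \ge\ (1-\rho)\int nE_{F^\theta}Z(F^\theta)^2\,\lambda_\tau\,d\theta-\frac{\pi^2}{\rho n\tau^2}.$$

**Proof.** The score for $\theta$ is $nU_n(F^\theta)$, and $d\mu(F^\theta)/d\theta=\sigma^2(F^\theta)=nEU_n^2$. Hence the bias $m(\theta)=E_{F^\theta}Z(F^\theta)$ has derivative $nE(ZU_n)$, and

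$$\mathcal E_n(\hat\mu,F^\theta)=nEZ^2+2m'(\theta).$$

Integrate by parts, and use $2|m\lambda_\tau'|\le\rho nm^2\lambda_\tau+\lambda_\tau'^2/(\rho n\lambda_\tau)$, $m^2\le EZ^2$ and $\int\lambda_\tau'^2/\lambda_\tau=\pi^2/\tau^2$. □

### 2.2 Comparison of Bayes risks

All priors $\Pi$ below are finitely supported in $\mathcal F$. Let $\mathcal D=(Y_1,\dots,Y_n)$ and

$$\mathcal B_n(\Pi)=E\,H\{w^2\operatorname{Var}(F\mid\mathcal D)\},\qquad \mathcal V_n(\Pi)=\frac1nE\operatorname{Var}\Big(\sum_if(C_i)\,\Big|\,\mathcal D\Big).$$

These are the Bayes risks of the $L^2$ problem and of the prediction problem. The posterior mean $\bar F$ satisfies $\|\bar F-\tilde F_n\|_3\le E(\|F-\tilde F_n\|_3\mid\mathcal D)$. Thus (C3) and Jensen's inequality give, uniformly in $\Pi$,

$$E\|F-\bar F\|_3^6\le n^{-3\alpha+o(1)}. \tag{4}$$

**Lemma 2.2** *The following hold uniformly in $\Pi$.*

*(a) $\mathcal V_n(\Pi)\ge\mathcal B_n(\Pi)-o(\mathcal R_n)$.*

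*(b) Some estimator satisfies $\int\mathcal E_n(\hat\mu,F)\,d\Pi(F)\le\mathcal B_{n-1}(\Pi)+o(\mathcal R_n)$.*

**Proof.** We delete one or two observations and expand the posterior in them, as in the cavity method for spin glasses (Talagrand, 2011). Let $\langle\cdot\rangle$ be posterior expectation given the remaining observations, and put

$$\bar F=\langle F\rangle,\quad \phi=F-\bar F,\quad u=f-\langle f\rangle=w\phi-H(w\phi),\quad \psi=\langle|\phi|^3+|u|^3\rangle^{1/3}.$$

Then $Hu=0$ and $\psi$ is bounded. By (4), $E(H\psi^3)^2\le n^{-3\alpha+o(1)}$. Since $\alpha>1/2$,

$$EH\psi^3+nE(H\psi^3)^2=o(\mathcal R_n). \tag{5}$$

(a) By exchangeability,

$$\mathcal V_n(\Pi)=E\operatorname{Var}\{f(C_1)\mid\mathcal D\}+(n-1)E\operatorname{Cov}\{f(C_1),f(C_2)\mid\mathcal D\}. \tag{6}$$

For the first term delete $Y_1$. Observing $C_1=x$ does not change the posterior. Observing $\Delta_1$ lowers the expected variance of $f(x)$ by $\langle u\phi\rangle^2/\{\bar F(1-\bar F)\}$ evaluated at $x$, and this is at most $c\psi^3(x)$. Further,

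$$H\langle u^2\rangle=H\langle w^2\phi^2\rangle-\langle\{H(w\phi)\}^2\rangle .$$

The last term is the posterior variance of $\mu$. Its mean is $O(1/n)$, by comparison with the sample mean of $w\Delta$. So the first term of (6) is at least $\mathcal B_{n-1}(\Pi)-o(\mathcal R_n)$, and $\mathcal B_{n-1}\ge\mathcal B_n$.

For the second term delete $Y_1$ and $Y_2$. Fix $C_1=x_1$ and $C_2=x_2$, and let a subscript $i$ denote evaluation at $x_i$. Let $\bar E$ be expectation when $\Delta_1,\Delta_2$ are independent with means $\bar F_1,\bar F_2$. Put

$$v_i=\bar F_i(1-\bar F_i),\qquad \varepsilon_i=(\Delta_i-\bar F_i)/v_i,$$

so that $\varepsilon_i$ is bounded, $\bar E\varepsilon_i=0$ and $\bar E\varepsilon_i^2=1/v_i$. Relative to $\bar E$, the likelihood of $F$ is $(1+\varepsilon_1\phi_1)(1+\varepsilon_2\phi_2)$. The predictive density is $1+\gamma\ge\eta^2$, where $\gamma=\varepsilon_1\varepsilon_2\langle\phi_1\phi_2\rangle$. The updated mean of $u_i$ is $N_i/(1+\gamma)$, where

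$$N_i=\varepsilon_1\langle u_i\phi_1\rangle+\varepsilon_2\langle u_i\phi_2\rangle+\varepsilon_1\varepsilon_2\langle u_i\phi_1\phi_2\rangle .$$

The expected updated covariance is therefore

$$\langle u_1u_2\rangle-\bar E\frac{N_1N_2}{1+\gamma}=\langle u_1u_2\rangle-\bar EN_1N_2+\bar E\gamma N_1N_2-\bar E\frac{\gamma^2N_1N_2}{1+\gamma}. \tag{7}$$

We integrate the four terms on the right against $dH(x_1)\,dH(x_2)$. The first gives zero because $Hu=0$. For the second,

$$\bar EN_1N_2=\frac{\langle u_1\phi_1\rangle\langle u_2\phi_1\rangle}{v_1}+\frac{\langle u_1\phi_2\rangle\langle u_2\phi_2\rangle}{v_2}+\frac{\langle u_1\phi_1\phi_2\rangle\langle u_2\phi_1\phi_2\rangle}{v_1v_2}.$$

Here the first summand integrates to zero in $x_2$, and the second in $x_1$. The third is $O(\psi_1^3\psi_2^3)$ by Hölder's inequality.

In $\bar E\gamma N_1N_2$ only those terms of $N_1N_2$ survive that contain both $\varepsilon_1$ and $\varepsilon_2$. Their coefficients contain each of $u_1,u_2,\phi_1,\phi_2$, and so are $O(\psi_1^2\psi_2^2)$. Since $|\gamma|\le c\psi_1\psi_2$, the third term of (7) is $O(\psi_1^3\psi_2^3)$. The same holds for the fourth, because $|N_i|\le c\psi_i$. The second term of (6) is thus bounded in absolute value by $cnE(H\psi^3)^2$, and (5) proves (a).

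(b) Let $\bar F^{(i)}$ and $\bar f^{(i)}$ be the posterior means of $F$ and $f$ without $Y_i$. We use the leave-one-out estimator (compare Wu and Gagnon-Bartsch, 2018)

$$\hat\mu=\frac1n\sum_i\big[\mu(\bar F^{(i)})+w(C_i)\{\Delta_i-\bar F^{(i)}(C_i)\}\big].$$

Its remainder is $n^{-1}\sum_iz_i$, with $z_i=(f-\bar f^{(i)})(C_i)$. Given $F$ and the other observations, $z_i$ has mean zero and does not involve $\Delta_i$. It is therefore uncorrelated with $U_n$, and the Bayes regret equals $Ez_1^2+(n-1)Ez_1z_2$. Clearly $Ez_1^2\le\mathcal B_{n-1}(\Pi)$.

In the notation of (7), $z_1=u_1-y_1$ and $z_2=u_2-y_2$, where $y_1=\varepsilon_2\langle u_1\phi_2\rangle$ and $y_2=\varepsilon_1\langle u_2\phi_1\rangle$. Integration over $C_2$ gives $Eu_1z_2=0$, and integration over $C_1$ gives $Ey_1u_2=0$. Hence

$$Ez_1z_2=Ey_1y_2=E\iint\frac{\langle u_1\phi_2\rangle\langle u_2\phi_1\rangle\langle\phi_1\phi_2\rangle}{v_1v_2}\,dH\,dH\le cE(H\psi^3)^2 .$$

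Now apply (5). □

### 2.3 Tilting a least favourable prior

Lemma 2.1 is useful only when $\tau$ is much larger than $n^{-1/2}$. We must therefore show that a difficult prior stays difficult under tilts that are not contiguous.

**Lemma 2.3** *Fix $\rho\in(0,1/2)$, and let $N=n+\lfloor\rho n\rfloor$ and $\tau_n=n^{-(1-\alpha)/4}$.*

*(a) $\mathcal R_N\ge(1-\rho)^2\mathcal R_n-o(\mathcal R_n)$.*

*(b) Let $\Pi_\theta$ be the image of $\Pi$ under $F\mapsto\{(1-\rho)F+\rho F_0\}^\theta$. Uniformly in $\Pi$ and $|\theta|\le\tau_n$,*

$$\mathcal B_n(\Pi_\theta)\ge(1-2\rho)^2\mathcal B_N(\Pi)-o(\mathcal R_n).$$

**Proof.** (a) Generate $N$ observations as follows. Each is, independently, a simulated observation from $F_0$ with probability $\rho$, and otherwise an unused observation from $F$. This gives a sample from $(1-\rho)F+\rho F_0\in\mathcal F$. Since $(1-\rho)N\le(1-\rho^2)n$, the chance that more than $n$ real observations are needed is exponentially small. Apply a nearly minimax estimator $\hat F$ to the generated sample, and estimate $F$ by $(\hat F-\rho F_0)/(1-\rho)$.

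(b) By (C2), $\Pi_\theta$ is supported in $\mathcal F$ for large $n$. At each $x$ the map in question is a function $t=t_x$ of $F(x)$. It differs by $O(\tau_n)$ in $C^2[0,1]$ from $y\mapsto(1-\rho)y+\rho F_0(x)$. For large $n$, therefore, $t'\ge1-2\rho$, $|t''|\le c\tau_n$, and every tangent line of $t$ maps $[0,1]$ into $[0,1]$.

Given $N$ observations from $F$, compute $\tilde F$ from $N-n$ of them. In each of the others replace $\Delta$ by a Bernoulli variable with mean $t(\tilde F)+t'(\tilde F)(\Delta-\tilde F)$, evaluated at $C$. The new regression function differs from $t(F)$ by at most $c\tau_n(F-\tilde F)^2$. On the event $\|\tilde F-F\|_3\le d_{N-n}$, the $\chi^2$-divergence of the new sample from a sample with regression function $t(F)$ is consequently at most

$$\exp(cn\tau_n^2d_{N-n}^3)-1=n^{1/2-\alpha+o(1)}.$$

Compute the $\Pi_\theta$-posterior mean $\bar F$ from the new sample, and let $\ell=H[w^2\{\bar F-t(F)\}^2]$. For a true sample from $t(F)$ we would have $E\ell=\mathcal B_n(\Pi_\theta)$, and $(E\ell^2)^{1/2}\le n^{-\alpha+o(1)}$ by (4). By the Cauchy–Schwarz inequality, for the new sample

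$$E\ell\le\mathcal B_n(\Pi_\theta)+n^{-\alpha+(1-2\alpha)/4+o(1)}+O(n^{-3})=\mathcal B_n(\Pi_\theta)+o(\mathcal R_n).$$

Finally, $t^{-1}(\bar F)$ is a randomized estimator of $F$, based on $N$ observations, whose loss is at most $(1-2\rho)^{-2}\ell$. □

**Proof of Theorem 2.1.** By truncation we may restrict attention to estimators with $|\hat\mu|\le\sup|w|$ and $0\le\hat F\le1$. These form weakly compact convex subsets of $L^2$-spaces, on which the risks are convex and lower semicontinuous. By the minimax theorem (Fan, 1953), $\mathcal E_n(\mathcal F)$ and $\mathcal R_n$ are the suprema of the corresponding Bayes risks over finitely supported priors.

Lemma 2.2(b) now gives $\mathcal E_n(\mathcal F)\le\mathcal R_{n-1}+o(\mathcal R_n)$. Since $\mathcal R_n$ is nonincreasing, Lemma 2.3(a) gives $\mathcal R_{n-1}/\mathcal R_n\to1$. This proves the upper bound.

For the lower bound choose $\Pi$ with $\mathcal B_N(\Pi)\ge(1-\rho)\mathcal R_N$. Apply Lemma 2.1 to $(1-\rho)F+\rho F_0$ with $\tau=\tau_n$, and average over $\Pi$. By (3),

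$$\mathcal E_n(\mathcal F)\ge(1-\rho)\int\mathcal V_n(\Pi_\theta)\lambda_{\tau_n}\,d\theta-O(n^{-(1+\alpha)/2}).$$

The last term is $o(\mathcal R_n)$ because $\alpha<1$. By Lemmas 2.2(a) and 2.3, the right side is at least $(1-\rho)^4(1-2\rho)^2\mathcal R_n-o(\mathcal R_n)$. Let $n\to\infty$ and then $\rho\to0$. □

## 3 The bounds in the two current status models

For the rest of the paper we assume the following, where smooth means infinitely differentiable.

**(A)** $H$ has a smooth positive density on $[a,b]\subset(0,\infty)$ and no mass elsewhere. The function $r\not\equiv0$ is smooth, with compact support in $(a,b)$. The distribution $G_0$ has a smooth positive density $g_0$ in a neighbourhood of $[a,b]$.

Put $F_0=F_{G_0}$ and fix any $0<\zeta<\min\{F_0(a),1-F_0(b)\}$. Model 1 is the current status model and model 2 is the submodel (1). Let $\mathcal F_k$ consist of all $F$ in model $k$ with $|F-F_0|\le\zeta$ on $[a,b]$. Only the centre of these neighbourhoods is assumed to be smooth.

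**Theorem 3.1** *Under (A), $\mathcal E_n(\mathcal F_k)/\mathcal R_n(\mathcal F_k)\to1$ for $k=1,2$. Moreover*

$$\mathcal E_n(\mathcal F_1)\asymp n^{-2/3},\qquad\mathcal E_n(\mathcal F_2)\asymp n^{-4/5}.$$

**Proof.** We first find the order of $\mathcal R_n$. Let $\hat F$ be the NPMLE in the whole of model $k$, and let $p_F$ denote the density of $Y$. We use Theorem 7.4 of van de Geer (2000). It says that if the class $\{\sqrt{(p+p_F)/2}:p\text{ in the model}\}$ has $L^2$ bracketing entropy $O(u^{-1/k})$ at scale $u$, then the Hellinger error exceeds $u\ge cn^{-k/(2k+1)}$ with probability at most $ce^{-nu^2/c}$.

For $F\in\mathcal F_k$ the density $p_F$ is bounded below. The entropy condition then follows from the bounds for monotone functions and for Lipschitz convex functions (van der Vaart and Wellner, 1996, section 2.7). Thus

$$\sup_{F\in\mathcal F_k}E_F\|\hat F-F\|_2^2\le cn^{-2k/(2k+1)}. \tag{8}$$

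For a matching lower bound, divide an interval on which $|r|$ is bounded away from zero into $m\asymp n^{1/(2k+1)}$ equal parts. On each part add to $F_0$ a rescaled smooth bump of height $\pm m^{-k}/c$. For large $c$ these functions lie in $\mathcal F_k$. Changing one sign gives a Kullback–Leibler divergence of $O(nm^{-2k-1})=O(1)$, so Assouad's lemma yields $\mathcal R_n(\mathcal F_k)\ge m^{-2k}/c$.

It remains to check (C1)–(C3) with $\alpha=2k/(2k+1)$. Condition (C1) is immediate.

For (C2), let $F$ be a mixture that gives weight $\rho$ to $F_0$. Then $|F-F_0|\le(1-\rho)\zeta$, so small tilts stay within $\zeta$ of $F_0$. They also agree with $F$ off the support of $r$. On that support the difference quotients of $\operatorname{logit}F$ are at least $4\rho\min F_0'>0$, which settles $k=1$. For $k=2$ let $K(x)=xF(x)$, so that $0\le K'\le1$ and $dK'\ge\rho g_0\,dx$. We have $xF^\theta(x)=\Psi_\theta(x,K(x))$, where $\Psi_\theta(x,y)=y+O(\theta)$ in $C^2$. The second derivative of $xF^\theta$ is thus $\{1+O(\theta)\}\,dK'+O(\theta)\,dx$, which is nonnegative for small $\theta$. Hence $(xF^\theta)'$ is a distribution function.

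For (C3), consider all intervals $I\subset[a,b]$ with endpoints on a grid of mesh $1/n$ and length $|I|\ge(\log n)^2/n$. Let $\tilde F_n$ be a member of $\mathcal F_k$ such that

$$|P_n(\Delta1_I)-H(\tilde F_n1_I)|\le\sqrt{|I|/n}\,\log n\quad\text{for all such }I,$$

or $F_0$ if there is none. By Bernstein's inequality the true $F$ qualifies with probability $1-O(n^{-3})$. On that event put $e=\tilde F_n-F$, and for $0<t\le1$ put $\ell=c(\log n)^2/(nt^2)$. Every subinterval of $[a,b]$ of length $\ell$ then contains an interval over which the $H$-average of $e$ is at most $at/(2b)$ in absolute value. We claim that

$$H(|e|>t)\le c\,\ell^k/t. \tag{9}$$

This is trivial if $\ell>(b-a)/2$. Otherwise suppose that $|e(x)|>t$.

If $k=1$, then $e$ varies by at least $t/2$ within distance $\ell$ of $x$. Its total variation is at most 2, and Fubini's theorem gives (9).

If $k=2$, the function $xe(x)$ is 1-Lipschitz, and each interval of length $\ell$ contains a point at which it is at most $at/2$ in absolute value. Hence $at\le2\ell$. Moreover, unless $x$ is within $\ell$ of an endpoint, its derivative varies by at least $at/\ell$ on $[x-\ell,x+\ell]$. That derivative has total variation at most 2. So the set of such $x$ has length at most $2\ell+4\ell^2/(at)\le c\ell^2/t$, which proves (9).

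Integrating $3t^2\min(1,c\ell^k/t)$ over $(0,1)$ gives $\|e\|_3\le n^{-k/(2k+1)+o(1)}$. Theorem 2.1 now applies. □

## 4 Estimation when the monitoring distribution is unknown

The estimator behind Theorem 2.1 is not explicit and uses $H$. The optimal orders can be reached by a one-step correction of the NPMLE, using the double cross-fitting of Newey and Robins (2018).

Split the sample into three folds of nearly equal size, indexed modulo 3. Let $\hat F_j$ be the NPMLE in model $k$ from fold $j+1$. Let $\hat h_j$ be a kernel density estimator from fold $j+2$ with bandwidth $n^{-1/10}$. The kernel is Lipschitz and compactly supported, and its moments of orders $1,\dots,8$ vanish. Put $\hat w_j=r/\max(\hat h_j,1/n)$ and

$$\hat\mu^{(k)}=\frac1n\sum_j\sum_{i\in\text{fold }j}\Big[\int r\hat F_j\,dx+\hat w_j(C_i)\{\Delta_i-\hat F_j(C_i)\}\Big].$$

This estimator does not depend on $H$, $F_0$ or $\zeta$.

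**Theorem 4.1** *Under (A), $\sup_{F\in\mathcal F_k}\mathcal E_n(\hat\mu^{(k)},F)=O(n^{-2k/(2k+1)})$ for $k=1,2$.*

**Proof.** Let $\chi$ be a bounded function with two bounded derivatives such that $\chi(y)=1/y$ for $y\ge\frac12\min h$. By Bernstein's inequality, $\hat w_j=r\chi(\hat h_j)$ outside an event of probability $O(e^{-\sqrt n})$. Both functions are $O(n)$, so we may work with the latter.

On the support of $r$, the bias and the variance of $\hat h_j$ are $O(n^{-9/10})$. Hence

$$\sup|E\hat w_j-w|+\sup E(\hat w_j-w)^2=O(n^{-9/10}). \tag{10}$$

Fix a function $\phi$. Replacing one observation changes $H(\hat w_j\phi)$ by at most $c/n$ times the sum of two local averages of $|\phi|$. Local averaging is bounded on $L^2$, so the Efron–Stein inequality and (10) give

$$E[H\{(\hat w_j-w)\phi\}]^2\le c\|\phi\|_2^2/n. \tag{11}$$

Let $P^j$ be the empirical distribution of fold $j$, let $e_j=\hat F_j-F$, and put $s_n=n^{-2k/(2k+1)}$. The remainder $Z$ in (3) is a weighted average of the three variables

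$$Z_j=P^j\{(\hat w_j-w)(\Delta-F)\}-(P^j-H)(\hat w_je_j)-H\{(\hat w_j-w)e_j\}.$$

By (8), (10), (11) and independence of the folds, $nEZ_j^2=O(s_n)$.

The regret is $nEZ^2+2nE(U_nZ)$, and we split $nU_n$ according to the folds. Fold $j$ contributes $H\{w(E\hat w_j-w)F(1-F)\}=O(n^{-9/10})$ to $nE(U_nZ_j)$. Fold $j+2$ contributes nothing, since its indicators $\Delta_i$ do not enter $Z_j$. For fold $j+1$ only the last term of $Z_j$ contributes, and there $\hat w_j$ may be replaced by its mean. By the Cauchy–Schwarz inequality this contribution is $O(n^{1/2}n^{-9/10}s_n^{1/2})=O(s_n)$. □

## 5 The second order bias of the NPMLE

Let $G_n$ be any NPMLE in the submodel, and let $\mu_n=\mu(F_{G_n})$. For a distribution $G$ satisfying the condition on $G_0$ in (A), with density $g$, put

$$K(x)=\int_0^xG,\qquad V=K(x-K),\qquad \iota=h/V,\qquad \omega=\iota^{1/5}g^{-3/5}.$$

We need the limit process of convex estimation. The *knots* of a convex function are the points in the support of its second derivative. Call $(\xi,S)$ a *solution driven by* $X$ on an interval if $\xi(s)+s^2/2$ is convex, $S\ge0$ is absolutely continuous and vanishes at the knots of this function, and

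$$S'(s)=\int^s\xi-X(s)+\text{constant}.$$

Groeneboom, Jongbloed and Wellner (2001a, Theorem 2.1) proved that a two-sided Brownian motion $W$ drives an almost surely unique solution on $\mathbb R$. Up to Brownian scaling, $S$ is the distance from $\int_0^sW+s^4/24$ to its "invelope". Set $\kappa=ES(0)$. We show below that $0<\kappa<\infty$.

**Theorem 5.1** *Under (A), if the true distribution is $G=G_0$, then*

$$\mu_n-\mu(F_G)=U_n(F_G)+n^{-4/5}\beta(G)+o_P(n^{-4/5}),$$

*where*

$$\beta(G)=\kappa\int\frac{w}{x}\big\{V\omega''-(x-2K)g\omega\big\}\,dx .$$

**Corollary 5.1** *Under (A), for every sufficiently small $\tau>0$,*

$$\liminf_{n\to\infty}\ n^{3/5}\sup_{|\theta|\le\tau}\mathcal E_n(\mu_n,F_0^\theta)\ \ge\ \beta(G_0)^2 .$$

**Proof.** For small $\theta$ we have $F_0^\theta=F_{G_\theta}$, where $G_\theta$ satisfies (A), and $\beta(G_\theta)$ is continuous in $\theta$. By Lemma 2.1, Theorem 5.1 and Fatou's lemma, the left side is at least $(1-\rho)\int\beta(G_\theta)^2\lambda_{\tau'}\,d\theta$ for all $\tau'\le\tau$ and $\rho\in(0,1)$. Let $\tau'$ and $\rho$ tend to zero. □

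On this same one-parameter family, the regret of $\hat\mu^{(1)}$ is at most $O(n^{-2/3})=o(n^{-3/5})$.

The coefficient is nonzero in the simplest example. Let $G$ be uniform on $[0,1]$, and let $H$ be uniform on $[a,b]\subset(0,1)$. Then

$$V\omega''-(x-2K)g\omega=-\frac{2x(8x^2-24x+13)}{25(2-x)}\,\omega ,$$

so $\beta(G)<0$ whenever $r\ge0$ is supported to the left of $0.7$.

### 5.1 Two deterministic lemmas

Bounds of the first kind go back to Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001b).

**Lemma 5.1** *On an open interval let $e=\varphi-\varphi_0$, where $\varphi$ is convex and $c_0^{-1}\le\varphi_0''\le c_0$. Let $\nu$ be a measure with $c_0^{-1}\le\nu(I)/|I|\le c_0$ for subintervals $I$ with $|I|\ge1$. Suppose that $S\ge0$ is absolutely continuous and vanishes at the knots of $\varphi$. Suppose also that $S'=\int^se\,d\nu-X+\text{constant}$, where $X$ is càdlàg, and that the jumps of $S'$ are at most 1 in size. Then the following hold, with $c$ depending only on $c_0$.*

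*(a) If two consecutive knots are at distance $\ell$, then $\ell^3\le c(1+\operatorname{osc}X)$, where the oscillation is taken between the knots.*

*(b) Let $L\ge1$. If every subinterval of length $L$ contains a knot, and $X$ oscillates by at most $L^3$ on it, then $|e|+|e'|+S\le cL^4$ at distance at least $cL$ from the ends.*

**Proof.** A knot minimizes $S$, so both one-sided derivatives of $S$ there lie in $[-1,1]$.

(a) We may assume that $\ell$ is large. Between the knots $e''=-\varphi_0''$. Hence $m=\sup|e|$ satisfies $m\ge\ell^2/c$ and $|e'|\le cm/\ell$. It follows that $\int e^2d\nu\ge\ell m^2/c$. On the other hand, integration by parts over the open interval gives

$$\int e^2\,d\nu=\int e\,dS'+\int e\,dX\le2m+\int Se''+cm\operatorname{osc}X .$$

Since $Se''\le0$, (a) follows.

(b) Between two knots at a distance in $[L,2L]$ we have $|\int e\,d\nu|\le cL^3$, so $|e|\le cL^2$ somewhere between them. Given $s$, choose two such points on each side of $s$, at least $L$ apart and within $cL$ of $s$. The function $e+c_0(\cdot-s)^2/2$ is convex and is $O(L^2)$ at these four points. Between the inner two its slope is therefore $O(L)$ and its value is $O(L^2)$. Integrating twice from a nearby knot bounds $S$. □

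The second lemma shows that a solution forgets distant data exponentially fast. Its proof uses the hole-filling device from elliptic regularity theory (Widman, 1971).

**Lemma 5.2** *Let $(\xi_i,S_i)$, $i=1,2$, be solutions on $[-M,M]$ driven by $X_i$, where $|X_1-X_2|\le\gamma\le1$. Suppose that each has a knot in every subinterval of length $L$, where $1\le L\le M/12$, and that $|\xi_i|+|\xi_i'|\le\Lambda$ with $\Lambda\ge1$. Then*

$$\int_{-M/2}^{M/2}(\xi_1-\xi_2)^2+\sup_{|s|\le M/2}(S_1-S_2)^2\le cM^4\Lambda^2\{e^{-M/(cL)}+\gamma\}.$$

**Proof.** Put $u=\xi_1-\xi_2$, $z=S_1-S_2$ and $R=X_1-X_2$, so that $(z'+R)'=u$. We have $z\le0$ at the knots of the first solution and $z\ge0$ at those of the second. Therefore $z\,du'\le0$ as a measure, and $z$ has a zero in each interval of length $L$. On an interval $I$ of length $3L$, the mean of $z'$ between two zeros vanishes. This gives

$$\sup_I|z'|\le\Big(3L\int_Iu^2\Big)^{1/2}+2\gamma,\qquad\sup_I|z|\le3L\sup_I|z'|. \tag{12}$$

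Let $0\le\chi\le1$ equal 1 on $[-t,t]$ and vanish outside $[-t-3L,t+3L]$, with $|\chi'|\le c/L$ and $|\chi''|\le c/L^2$. Integration by parts yields

$$0\ge\int\chi z\,du'=\int\chi u^2+\int(\chi''z+2\chi'z')u+\int R\,(\chi u)'.$$

Write $Q(t)=\int_{-t}^tu^2$. Applying (12) on the two intervals where $\chi$ varies, we get

$$Q(t)\le c\{Q(t+3L)-Q(t)\}+cM\Lambda\gamma .$$

Thus $Q(t)\le\frac c{1+c}Q(t+3L)+M\Lambda\gamma$. Iterate $\lfloor M/(6L)\rfloor$ times from $t=M/2$, and use $Q(M)\le8M\Lambda^2$. The bound for $z$ then follows from (12). □

Now consider a solution on $\mathbb R$ driven by $W$. Its knots are unbounded in both directions, since on a half-line without knots $S$ would tend to $-\infty$. By Lemma 5.1(a), a gap of large length $\ell$ that meets $[0,1]$ forces $W$ to oscillate by $\ell^3/c$ on $[-\ell,\ell+1]$. Gaussian tail bounds and Lemma 5.1(b) then show that, with probability at least $1-ce^{-L^5/c}$,

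$$[0,L]\text{ contains a knot, and }|\xi|+|\xi'|+S\le cL^4\text{ on }[0,1]. \tag{13}$$

Related tail bounds are given by Deng, Han and Sen (2020). In particular $\kappa<\infty$.

By uniqueness, shifting the increments of $W$ shifts $(\xi,S)$. So this process is stationary and ergodic. If $\kappa$ were zero, then $S$ would vanish identically and $W$ would be differentiable. Hence $\kappa>0$.

### 5.2 Proof of Theorem 5.1

Put $\epsilon=n^{-1/5}$, $K_n(x)=\int_0^xG_n$, $e=K_n-K$, $V_n=K_n(x-K_n)$ and $v=w/x$. We write $\tilde O(\epsilon^p)$ for a quantity bounded by $\epsilon^p(\log n)^c$ with probability tending to one, simultaneously over all points and intervals under consideration. Since $e$ is Lipschitz, (8) shows that $e\to0$ uniformly on $[a,b]$ in probability. We may thus assume that $V_n$ is bounded away from zero there.

*Step 1: an exact expression for the remainder.* Let

$$D_n(t)=P_n\Big[\frac{C\Delta-K_n(C)}{V_n(C)}\{K_n(C)-(C-t)_+\}\Big].$$

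This is minus the derivative of the average loglikelihood at $G_n$ in the direction of a point mass at $t$. Hence $D_n\ge0$. Since $\int D_n\,dG_n=0$, it vanishes at the knots of $K_n$. Two integrations by parts give

$$P_n\{v(C\Delta-K_n)\}=-\int vV_n\,dD_n'=-\int D_n\,d(vV_n)'.$$

Here $d(vV_n)'=q_n\,dx+v(x-2K_n)\,dG_n$, where

$$q_n=v''V_n+2v'V_n'+2vG_n(1-G_n).$$

The term in $dG_n$ integrates to zero against $D_n$. Also $P_n\{v(C\Delta-K_n)\}=U_n-H_n(ve)$ and $\mu_n-\mu=H(ve)$. Therefore

$$\mu_n-\mu-U_n=\int D_nq_n\,dx-(H_n-H)(ve). \tag{14}$$

*Step 2: coupling and preliminary bounds.* Let $P$ be the law of $Y$, and apply the theorem of Komlós, Major and Tusnády (1975) to the real variables $(2\Delta_i-1)C_i$. It provides a $P$-Brownian bridge $\mathbb B$ such that, with probability tending to one,

$$|(P_n-P)m-n^{-1/2}\mathbb Bm|\le c\|m\|_{\mathrm v}(\log n)/n\quad\text{for all }m. \tag{15}$$

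Here $\|m\|_{\mathrm v}$ is the supremum norm of $m$ plus the total variations of $m(\cdot,0)$ and $m(\cdot,1)$. For a fixed smooth $m$, (15) and the Brownian modulus of continuity give, with probability tending to one,

$$|(P_n-P)(m1_I)|\le\epsilon^3\log n\quad\text{for all intervals with }|I|\le\epsilon. \tag{16}$$

Let $m_t=1\{C\le t\}\{C\Delta-K(C)\}/V(C)$. Computing covariances shows that $\mathbb Bm_t=\int_a^t\sqrt\iota\,d\mathbb W$ for a Brownian motion $\mathbb W$, and that $\mathbb W$ is independent of the restriction of $\mathbb B$ to functions of $C$. Extend $\mathbb W$ independently to the whole line.

Subtracting the scores at $K_n$ and $K$ gives

$$D_n'(t)=\int_a^te\,d\nu_n-P_nm_t+\text{constant}, \tag{17}$$

where $\nu_n$ puts at $C_i$ the mass

$$\frac1n\Big\{\frac{\Delta_i}{KK_n}+\frac{1-\Delta_i}{(x-K)(x-K_n)}\Big\}\Big|_{x=C_i}.$$

We apply Lemma 5.1 in the variable $t/\epsilon$ to $e/\epsilon^2$, $D_n/\epsilon^4$, $\nu_n/\epsilon$ and $P_nm_t/\epsilon^3$. The jumps are $O(\epsilon^2)$, and (16) controls both the measure and the oscillations. Since $K_n$ is uniformly close to the strictly convex function $K$, it has knots in any fixed neighbourhoods of $a$ and $b$ in $(a,b)$, with probability tending to one. Hence, on a fixed neighbourhood of the support of $r$, the gaps between knots are at most $\epsilon\log n$ and

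$$e=\tilde O(\epsilon^2),\qquad e'=\tilde O(\epsilon),\qquad D_n=\tilde O(\epsilon^4). \tag{18}$$

*Step 3: comparison with the limit process.* Cover the support of $r$ by disjoint blocks of length $\epsilon\log n$. For a block with centre $t_0$, evaluate $\iota$ and $g$ at $t_0$ and put $\delta=(n\iota g^2)^{-1/5}$, so that $\iota g\delta^4=\epsilon^4\omega(t_0)$. Define

$$\xi_n(s)=\frac{K_n(t_0+\delta s)-K(t_0)-G(t_0)\delta s}{g\delta^2}-\frac{s^2}2,\qquad S_n(s)=\frac{D_n(t_0+\delta s)}{\iota g\delta^4},$$

and let $W(s)=\delta^{-1/2}\{\mathbb W(t_0+\delta s)-\mathbb W(t_0)\}$. For $|s|\le M=(\log n)^3$, Taylor's formula gives $e(t_0+\delta s)=g\delta^2\{\xi_n(s)+\tilde O(\epsilon)\}$, and likewise for the derivatives in $s$.

Consider the increments of (17) over this window. Replacing $K_n$ by $K$ in $\nu_n$ costs $\tilde O(\epsilon^5)$, by (18). Replacing the resulting measure by its mean $\iota\,dx$ costs $\tilde O(\epsilon^5)$, by (16), (18) and integration by parts. The coupling (15) costs $\tilde O(\epsilon^5)$. Freezing $\iota$ at $t_0$, in both the drift and the noise, costs $\tilde O(\epsilon^4)$. After division by $\iota g\delta^3$, we find that $(\xi_n,S_n)$ is a solution on $[-M,M]$ driven by $W+\tilde O(\epsilon)$.

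Let $(\xi,S)$ be the solution on $\mathbb R$ driven by $W$. By (13), (18) and Lemma 5.2 with $L=c\log n$, we have on $|s|\le M/2$

$$\int(\xi_n-\xi)^2=\tilde O(\epsilon),\qquad S_n-S=\tilde O(\epsilon^{1/2}). \tag{19}$$

*Step 4: the first term of (14).* By (18), $q_n=q+\tilde O(\epsilon)$, where $q=v''V+2v'V'+2vG(1-G)$. By (19), a block $I$ therefore contributes

$$\epsilon^4|I|\{q(t_0)\omega(t_0)\bar S_I+\tilde O(\epsilon^{1/2})\},$$

where $\bar S_I$ is the average of $S$ over an interval whose length is of order $\log n$. The process $S$ has the same law for every block, so the ergodic theorem gives $\max_IE|\bar S_I-\kappa|\to0$. Consequently

$$\epsilon^{-4}\int D_nq_n\,dx\to\kappa\int q\omega\,dx\quad\text{in probability}.$$

Integration by parts, together with $V''=2G(1-G)+(x-2K)g$, shows that this limit is $\beta(G)$.

*Step 5: the second term of (14).* On each block put $\tilde e(t_0+\delta s)=g\delta^2\xi(s)$, and let $u=\xi_n-\xi$. The supremum and the total variation of $u'$ on the window are $\tilde O(1)$. Thus (19) gives $u=\tilde O(\epsilon^{1/3})$, and then

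$$\int u'^2=[uu']-\int u\,du'=\tilde O(\epsilon^{1/3}).$$

So $v(e-\tilde e)$ has variation norm $\tilde O(\epsilon^{2+1/6})$ on each block. There are $O(1/\epsilon)$ blocks, and (16) gives

$$(H_n-H)\{v(e-\tilde e)\}=\tilde O(\epsilon^{4+1/6}).$$

Finally, $\tilde e$ is a function of $\mathbb W$ alone, with $\tilde e=\tilde O(\epsilon^2)$ and $\|v\tilde e\|_{\mathrm v}=\tilde O(\epsilon)$. By (15),

$$(H_n-H)(v\tilde e)=n^{-1/2}\mathbb B(v\tilde e)+\tilde O(\epsilon^6).$$

Given $\mathbb W$, the first term on the right is centred normal with standard deviation $\tilde O(\epsilon^{9/2})$. The second term of (14) is therefore $o_P(\epsilon^4)$. □

## 6 Discussion

In the submodel, Theorem 3.1 corresponds to an unavoidable remainder of order $n^{-9/10}$. It comes from the randomness of the monitoring times: $F$ is not known well enough to correct fully for $H_n-H$. The NPMLE carries the additional term $\int D_nq_n\,dx$ in (14), which measures its failure to solve the efficient score equation. That term has order $n^{-4/5}$, so the rate given by van der Laan and Jewell (2001) is exact when $\beta(G)\ne0$. It is a bias, and the correction of section 4 removes it. The exponents $3/5$ and $2/3$ are close, and we make no claim about the sample size at which the ordering becomes visible.

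Three questions remain open. First, the sharp equivalence (2) is proved for known $H$. For unknown smooth $h$ we have the same lower bound, but our upper bound matches it only in order. Second, (2) identifies the second order bound with a nonparametric minimax risk, whose constant we have not evaluated for the monotone and convex classes. Third, when $w$ has a jump, as it does for a restricted mean, the least favourable submodel leaves the model and (C2) fails. The results of Golubev and Levit (1996) suggest that the minimax regret may then be negative.
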